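# Massively Parallel Recovery of the Stochastic Block Model by Noisy Majority Votes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stochastic Block Model (SBM), $kn$ vertices form $k$ hidden clusters of size $n$. Two vertices are adjacent with probability $p$ inside a cluster and with probability $q<p$ across clusters. Li, Peng and Zhu [ESA'23] studied exact recovery of the clusters in the Massively Parallel Computation (MPC) model with local memory $s=\Omega(\log n)$. For $3\le r\le O(\log n)$ and $\frac{p-q}{\sqrt p}\ge\tilde\Omega\big(k^{\frac12}n^{-\frac12+\frac1{2(r-1)}}\big)$, they showed that $O(kr\log_s n)$ rounds and $\tilde O(m)$ total space suffice, where $m$ is the number of edges. Their proof rests on row-wise estimates for powers of a random matrix.

We give a short proof that uses only scalar tail bounds and parallel sorting. The vertices are split into random layers, and each layer takes a noisy majority vote over the previous one. The analysis follows one number per cluster. The same proof lowers the round complexity to $O(r\log_s n)$ and weakens the logarithmic factor in the hypothesis.

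## 1 Introduction

The *stochastic block model* is the standard random model for testing whether an algorithm can find communities. A set $V$ of $N=kn$ vertices has an unknown partition into *clusters* $V_1,\dots,V_k$ of size $n$. In a graph $G$ drawn from $\mathrm{SBM}(n,p,q,k)$, pairs of vertices are joined independently, with probability $p$ within a cluster and $q$ otherwise, where $0<q<p<1$. *Exact recovery* asks for the partition, given $G$.

We consider this task in the *$s$-space MPC model*. The edges are spread over many machines, each with only $s=\Omega(\log n)$ words of memory. The costs are the number of communication rounds and the total space.

Li, Peng and Zhu [9] gave a trade-off between the number of rounds and the gap $p-q$. Their main theorem [9, Theorem 1.1] assumes that $3\le r\le O(\log n)$, that $p,q\le 0.75$, that $\max\{p(1-p),q(1-q)\}\ge C_0\log n/n$, and that

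$$\frac{p-q}{\sqrt p}\ \ge\ \Omega\Big(k^{\frac12}\,n^{-\frac12+\frac1{2(r-1)}}\log^7 N\Big).$$

It gives exact recovery with probability $1-O(1/n)$, in $O(kr\log_s n)$ rounds and $\tilde O(m)$ total space. The proof imports a delicate analysis of the power method due to Mukherjee and Zhang [11]. We ask *whether this trade-off can be proved without any random matrix estimates*.

### 1.1 Our Results

We show that it can. Throughout, $m$ is the number of edges and $\tilde O$ hides powers of $\log N$. Our algorithm is randomized. Like the algorithm behind [9, Theorem 1.1], it is given $n,p,q,k$ and $r$.

**Theorem 1.1.** *Let $n\ge2$ and $r\ge 3$ be integers, and suppose that*

$$\frac{p-q}{\sqrt p}\ \ge\ 10^6\,r\,k^{\frac12}\,n^{-\frac12+\frac1{2(r-1)}}\log N. \tag{1}$$

*For every $s=\Omega(\log n)$ there is an $s$-space MPC algorithm with the following guarantee. Given $G$ drawn from $\mathrm{SBM}(n,p,q,k)$, with probability $1-O(N^{-3})$ it outputs the $k$ clusters exactly, using $O(r\log_s n)$ rounds and $\tilde O(m)$ total space.*

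For $r=O(\log n)$ we have $r\log N=o(\log^7N)$. The hypothesis of [9] therefore implies (1) for all large $n$, whatever its hidden constant. So Theorem 1.1 contains [9, Theorem 1.1], with a factor $k$ fewer rounds. It also contains [9, Theorem 1.2], which reaches $O(r\log_s n)$ rounds using $\tilde O(km)$ space.

Taking $r=4$ gives $O(\log_s n)$ rounds throughout the range $\frac{p-q}{\sqrt p}\ge\Omega(k^{3/4}n^{-1/4}\log^{1/4}n)$ of [9, Theorem 1.3]. The algorithm given there, unlike ours, does not need to know $p$ and $q$. We have not optimized any constants.

### 1.2 Our Techniques

Let $A$ be the adjacency matrix and $J$ the all-ones matrix. The algorithm of [9] compares rows of $(A-qJ)^r$. All $r$ factors contain the same random edges, and this dependence is the main difficulty. In [11] it is handled by a spectral norm bound, together with a classification of the monomials in a matrix power by their patterns of repeated indices. The MPC implementation in [9] then expands $(A-qJ)^{2r}$ in terms of walk counts.

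We change the iteration in two ways, so that none of these steps is needed.

* **Layers.** Step $t$ reads only the edges between layers $t-1$ and $t$ of a random vertex partition. These edges are independent of everything read earlier in the run.
* **Signs.** Each new value is randomly rounded to $\pm1$. The variance of the next step then has a fixed bound, whatever happens in the other clusters, so each cluster can be analyzed on its own.

Random initial signs give a cluster a bias of about $n^{-1/2}$. Each layer multiplies the bias by at least $n^{1/(2(r-1))}$ until it reaches a constant, and the next layer is unanimous. The last layer holds $98\%$ of the vertices in expectation. One run thus announces an independent random bit to most of a typical cluster, and $O(\log N)$ parallel runs distinguish all the clusters.

### 1.3 Related Work

Several ingredients have appeared before. Growing an initial imbalance by exposing fresh vertices goes back to Condon and Karp [5] and to Shamir and Tsur [12], whose sequential algorithms are the closest to ours in spirit. Cohen-Addad, Mallmann-Trenn and Saulpic analyzed majority-type updates, both in the MPC model for constant $k$ [3] and near the recovery threshold for two communities [4].

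The centering $A-qJ$ is taken from [11]. That paper also applies Chernoff bounds along a random vertex partition, as a device inside its analysis of matrix powers. Mossel, Neeman and Sly [10] use randomized sign rounding to make an expected label linear in a statistic. Comparing the outcomes of logarithmically many runs in Hamming distance is the *community-sensitive labeling* of Becchetti et al. [1, 2].

Our contribution is a combination of these ideas whose analysis, for all $k$ and $r$, reduces to the one-variable induction in Lemma 4.2.

## 2 Preliminaries

We write $[a]=\{1,\dots,a\}$ and identify $V$ with $[N]$. Logarithms without a base are natural, and $\log_s n$ is read as $\max\{1,\log_s n\}$. Hamming distance is denoted by $d(\cdot,\cdot)$.

**Tail bounds.** Let $Y=Y_1+\dots+Y_w$ be a sum of independent random variables.

* *Chernoff.* If every $Y_j\in\{0,1\}$, then $\Pr[Y\le \mathbb EY/2]\le e^{-\mathbb EY/8}$.
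* *Hoeffding.* If every $Y_j$ lies in an interval of length $L$, then $\Pr[Y-\mathbb EY\ge\delta w]$ and $\Pr[Y-\mathbb EY\le-\delta w]$ are each at most $e^{-2w\delta^2/L^2}$.
* *Bernstein.* If $\mathbb EY_j=0$ and $|Y_j|\le1$ for every $j$, and $\operatorname{Var}Y\le\nu$, then $\Pr[|Y|\ge\tau]\le2\exp\big(-\frac{\tau^2}{2\nu+2\tau/3}\big)$.

**The MPC model.** Machines have consecutive identifiers and private random bits. In each synchronous round a machine stores, sends and receives at most $s$ words of $O(\log n)$ bits. Local computation is free, and the input edges are initially placed arbitrarily. A *record* is a tuple of $O(1)$ words. We use one standard fact.

**Theorem 2.1** (Sorting and indexing [6, 7]; see also [8] for the model). *A list of $D\le\mathrm{poly}(n)$ records can be sorted, numbered by rank, and stored in order on consecutive machines in blocks of $\Theta(s)$ records. This takes $O(\log_s n)$ rounds and $\tilde O(D)$ total space, deterministically.*

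## 3 Implementing a Basic Operation in the $s$-space MPC Model

The implementation is built on the following folklore operation.

**Aggregate.** The input is a list of $D\le\mathrm{poly}(n)$ records, each with a key and an integer value of magnitude $\mathrm{poly}(n)$. Every record must learn the sum (or the minimum) of the values that share its key.

**Lemma 3.1.** *Aggregate can be performed in $O(\log_s n)$ rounds and $\tilde O(D)$ total space.*

*Proof.* Sort by key, and place a tree of machines with fan-out $\Theta(s)$ and depth $O(\log_s n)$ above the sorted list. Each node covers an interval of the list. Only the first and last keys of that interval can occur outside it.

In an upward pass, each node reports these two keys and their aggregates within its interval, which it computes from its children's reports. In a downward pass, each node tells each child the complete aggregates of that child's two keys. It computes them from the children's reports and the message from its own parent. The leaves finish locally. ∎

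A *lookup* in a table with distinct keys is a special case: give each querying record the value $0$ and sum by key.

## 4 The Algorithm Based on Noisy Majority Votes

We first describe and analyze the algorithm sequentially, and then run it in the MPC model. Assume (1), and put

$$b=\frac{n}{100r},\qquad T=10\sqrt{Np\log N},\qquad \lambda=\frac{(p-q)\,b}{T}.$$

Here $b$ will be a lower bound on the size of a cluster within a layer, $T$ is the noise scale, and $\lambda$ is the gain per layer. Substituting (1) gives

$$\lambda\ \ge\ 1000\,n^{\frac1{2(r-1)}}\sqrt{\log N}. \tag{2}$$

Since $\lambda^2\le pb^2/N\le pb/k$, it follows that

$$pb\ \ge\ 10^6\,k\log N. \tag{3}$$

In particular, $N\ge b\ge10^6\log N\ge 10^6$, both $k$ and $r$ are at most $n$, and $1\le T\le Np/100$.

### 4.1 A Sequential Algorithm Based on Noisy Majority Votes

**Theorem 4.1.** *Under condition (1), the algorithm VoteCluster below outputs the hidden partition with probability $1-O(N^{-3})$.*

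Let $\phi(y)=\max\{-1,\min\{1,y\}\}$. The subroutine Vote gives each vertex one sign.

> **Algorithm 1: Vote($G$)**
>
> 1. Each vertex independently joins one of the layers $U_0,\dots,U_r$. Each of $U_0,\dots,U_{r-1}$ is chosen with probability $\frac1{50r}$, and $U_r$ with probability $\frac{49}{50}$.
> 2. Each $u\in U_0$ independently draws a uniform sign $x(u)\in\{\pm1\}$.
> 3. For $t=1,\dots,r$, each $u\in U_t$ computes
> $$h(u)=\frac1T\sum_{v\in U_{t-1}}(A_{uv}-q)\,x(v)$$
> and uses a fresh coin to draw $x(u)\in\{\pm1\}$ with mean $\phi(h(u))$.

> **Algorithm 2: VoteCluster($G$)**
>
> 1. Run Vote($G$) $\ell=\lceil1000\log N\rceil$ times with independent coins. Let $X(u)=(x_1(u),\dots,x_\ell(u))$ list the signs given to $u$.
> 2. Draw $K=\lceil4k\log N\rceil$ independent uniform vertices $z_1,\dots,z_K$.
> 3. Label each $u$ with the least $c\in[K]$ such that $d(X(u),X(z_c))\le\ell/4$, or with $K+1$ if there is none. Output the label classes.

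#### 4.1.1 Analysis of VoteCluster

Consider one run of Vote. We call the outcome of Steps 1 and 2 its *setup*. The setup is independent of $G$. The *bias* of cluster $V_i$ in layer $t$ is

$$\beta_{i,t}=\frac1b\sum_{u\in V_i\cap U_t}x(u).$$

Let $\sigma_i$ be the sign of $\beta_{i,0}$. A tie is broken by an independent fair coin, which we count as part of the setup. Call $V_i$ *good* if

$$|V_i\cap U_t|\ge b\quad\text{for all }0\le t<r,\qquad\text{and}\qquad|\beta_{i,0}|\ge a_0:=\frac1{100\sqrt b}.$$

The main lemma says that a good cluster passes its initial majority to all of its vertices in the last layer.

**Lemma 4.2.** *Fix a setup in which $V_i$ is good. With probability at least $1-N^{-7}$ over $G$ and the coins of Step 3, every $u\in V_i\cap U_r$ has $x(u)=\sigma_i$.*

*Proof.* Since $\phi$ is odd, we may assume that $\sigma_i=1$. Write $\beta_t=\beta_{i,t}$.

*One layer.* Fix $t\in[r]$ and condition on all signs in $U_0\cup\dots\cup U_{t-1}$. These signs were computed without reading any pair that meets $U_t$. Hence the entries $A_{uv}$ with $u\in U_t$ and $v\in U_{t-1}$ are still independent, with their original distributions. In particular, the signs $x(u)$ for $u\in U_t$ are independent.

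For $u\in V_i\cap U_t$, the mean of $A_{uv}-q$ is $p-q$ if $v\in V_i$, and $0$ otherwise. Therefore

$$h(u)=\lambda\beta_{t-1}+Z_u,\qquad\text{where}\quad Z_u=\frac1T\sum_{v\in U_{t-1}}(A_{uv}-\mathbb EA_{uv})\,x(v). \tag{4}$$

We have $\mathbb EZ_u=0$, $|Z_u|\le N$ and $\operatorname{Var}(TZ_u)\le Np$. By Bernstein's inequality and $T\le Np/100$,

$$\Pr\big[|Z_u|>\tfrac12\big]\le2\exp\Big(-\frac{25Np\log N}{2Np+T/3}\Big)\le N^{-10}. \tag{5}$$

*Growth of the bias.* Let $a_t=\min\{(\lambda/2)^ta_0,\ \frac14\}$. For $t\ge1$, the definition, (2) and (3) give

$$2a_t\le\min\{\lambda a_{t-1},\tfrac12\}\qquad\text{and}\qquad a_t\ge a_1\ge5\sqrt{\frac{\log N}{b}}.$$

Also $a_{r-1}=\frac14$, because $(\lambda/2)^{r-1}\ge500\sqrt n$ by (2).

We know that $\beta_0\ge a_0$. Suppose that $1\le t<r$ and $\beta_{t-1}\ge a_{t-1}$, and let $u\in V_i\cap U_t$. By (4), $h(u)\ge2a_t+Z_u$. Since $2a_t\le\frac12$ and $|Z_u|\le N$,

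$$\phi(h(u))\ \ge\ \min\{2a_t+Z_u,\,1\}\ \ge\ 2a_t+Z_u-N\cdot\mathbf 1\big[|Z_u|>\tfrac12\big].$$

Taking expectations and using (5), we get $\mathbb E\,x(u)\ge2a_t-N^{-9}$.

The set $V_i\cap U_t$ carries at least $b$ independent signs. By Hoeffding's inequality, except with probability $N^{-8}$ their average is at least

$$2a_t-N^{-9}-4\sqrt{\frac{\log N}{b}}\ \ge\ a_t.$$

In that case $\beta_t\ge a_t$, again because $|V_i\cap U_t|\ge b$. By induction, $\beta_{r-1}\ge\frac14$ except with probability $(r-1)N^{-8}$.

*The last layer.* Suppose that $\beta_{r-1}\ge\frac14$. By (4) and (5), except with probability $nN^{-10}$, every $u\in V_i\cap U_r$ has $h(u)\ge\frac\lambda4-\frac12\ge1$, and hence $x(u)=1$. The total failure probability is at most $rN^{-8}\le N^{-7}$. ∎

Call a vertex *lucky* in a run if it lies in $U_r$ and its cluster is good. This depends only on the setup.

**Lemma 4.3.** *The signs $\sigma_1,\dots,\sigma_k$ are independent and uniform. Each vertex is lucky with probability at least $0.96$.*

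*Proof.* Given the layers, the $\sigma_i$ are symmetric and depend on disjoint sets of coins. This proves the first claim.

A vertex $u\in V_i$ lies outside $U_r$ with probability $0.02$. For $t<r$, the size $|V_i\cap U_t|$ is binomial with mean $2b$. By Chernoff's bound, one of these sizes is below $b$ with probability at most $re^{-b/4}\le0.001$.

Now condition on layers with $w=|V_i\cap U_0|\ge b$. Then $b\beta_{i,0}$ is a sum of $w$ uniform signs. It takes any given value with probability at most $\binom{w}{\lfloor w/2\rfloor}2^{-w}\le w^{-1/2}\le b^{-1/2}$. Its values are spaced by $2$, so at most $\sqrt b/100+1$ of them have magnitude below $\sqrt b/100$. Thus $|\beta_{i,0}|<a_0$ with probability at most $0.01+b^{-1/2}\le0.011$.

The three bounds sum to less than $0.04$. ∎

**Proof of Theorem 4.1.** Let $\Sigma_i\in\{\pm1\}^\ell$ list the values of $\sigma_i$ in the $\ell$ runs. We use four events.

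* **(a)** In every run and for every $i$, each lucky vertex of $V_i$ receives that run's sign $\sigma_i$.
* **(b)** Every vertex is unlucky in at most $0.09\ell$ runs.
* **(c)** $d(\Sigma_i,\Sigma_{i'})\ge0.45\ell$ for all $i\ne i'$.
* **(d)** Every cluster contains some $z_c$.

By Lemma 4.2 and a union bound, (a) fails with probability at most $k\ell N^{-7}$. Events (b) and (c) depend only on the setups, which are independent even though the runs share the graph. By Lemma 4.3 and Hoeffding's inequality with $\delta=0.05$, one of them fails with probability at most $(N+k^2)e^{-\ell/200}\le(N+k^2)N^{-5}$. Finally, (d) fails with probability at most $k(1-1/k)^K\le kN^{-4}$. So all four events hold with probability $1-O(N^{-3})$.

Assume that they hold. By (a) and (b), $d(X(u),\Sigma_i)\le0.09\ell$ for every $u\in V_i$. By (c) and the triangle inequality, $d(X(u),X(v))$ is at most $0.18\ell$ when $u$ and $v$ share a cluster, and at least $0.27\ell$ otherwise.

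Hence every vertex of $V_i$ is labeled with the least $c$ such that $z_c\in V_i$, which exists by (d). The label classes are exactly $V_1,\dots,V_k$. ∎

### 4.2 Implementation in the $s$-space MPC Model

We perform the $\ell$ runs side by side.

**Proof of Theorem 1.1.** Correctness is Theorem 4.1, so it remains to bound the rounds and the space. Since $k\le n$, every list below has length $\mathrm{poly}(n)$. A list indexed by a product of known integer ranges needs no communication to create, because each machine derives its share of the index tuples from its identifier.

*Initialization.* Orient each edge both ways and number the $2m$ oriented edges by Theorem 2.1. Broadcast $m$ along a tree of fan-out $\Theta(s)$. Create a record for each $(j,e)\in[\ell]\times[2m]$ and let it look up the endpoints of edge $e$. This gives an *edge record* $(j,u,v)$ for every run $j$ and oriented edge $(u,v)$. Also create a *vertex record* for each $(j,u)\in[\ell]\times V$. The vertex records perform Steps 1 and 2 of Vote locally.

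*Layer $t$.* Let $y_j(v)=x_j(v)$ if $v$ lies in layer $t-1$ of run $j$, and let $y_j(v)=0$ otherwise. Three calls to Aggregate suffice.

1. Each edge record $(j,u,v)$ looks up $y_j(v)$.
2. Summing these values with key $(j,u)$ gives $\sum_vA_{uv}y_j(v)$ to the vertex record $(j,u)$, which takes part with value $0$.
3. Summing over the vertex records with key $j$ gives $\sum_vy_j(v)$ to each of them.

From these two integers, each vertex record in layer $t$ computes $h(u)$ and draws its sign.

*Labeling.* Create a record $(c,z_c)$ for each $c\in[K]$, and a record for each $(u,c,j)\in V\times[K]\times[\ell]$. The latter looks up $z_c$, $x_j(u)$ and $x_j(z_c)$. A sum with key $(u,c)$ yields $d(X(u),X(z_c))$. A minimum with key $u$ then yields the label of $u$.

*Precision.* Only integers of $O(\log n)$ bits are communicated. The algorithm makes $O(N\ell+K)$ random choices. Each can be simulated with $O(\log n)$ fair bits up to total variation distance $N^{-6}$, which adds $O(N^{-3})$ to the failure probability.

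*Rounds and space.* There are $O(r)$ calls to Theorem 2.1 and Lemma 3.1, so the algorithm takes $O(r\log_s n)$ rounds. The number of records is $O(\ell(m+NK))=\tilde O(m+Nk)$. By (3),

$$\mathbb E\,m\ \ge\ k\binom n2p\ \ge\ \frac{Nnp}{4}\ \ge\ 2Nk.$$

By Chernoff's bound, $m\ge Nk$ except with probability $e^{-N/4}$. In that case the total space is $\tilde O(m)$. ∎
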